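# The Critical Dimension for Asymptotically Loss and Mean Efficient Variable Selection in Nonnormal Multivariate Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when variables can be selected efficiently in a multivariate linear regression model with nonnormal errors, when the number of responses $p$ grows in proportion to the sample size $n$. The covariance matrix is arbitrary. The only distributional assumption is uniform square integrability of the standardized linear combinations of the errors. We first show that the generalized $C_p$ criterion which is efficient under normality remains so if and only if the length of the standardized error vector concentrates, and that changing its penalty cannot repair it in general. We then attach to each sequence of error distributions an explicit critical ratio $c_*\in(0,1]$. If $\lim p/n<c_*$, a new distribution-free $C_p$ criterion is loss and mean efficient, uniformly in all parameters. If $\lim p/n>c_*$, then after a vanishing perturbation of the errors no selection rule has a smaller asymptotic worst-case risk ratio than the rule that keeps every variable.

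*Key words:* Generalized $C_p$ criterion, High-dimensionality, Loss efficiency, Mean efficiency, Nonnormality, Variable selection.

## 1. Introduction

A multivariate linear regression model predicts many responses from one set of explanatory variables, and the accuracy of the prediction depends on which variables are kept. Let $Y$ be the $n\times p$ matrix of responses and $X$ the non-stochastic $n\times k$ matrix of explanatory variables. We suppose that

$$Y=X\Theta+\mathcal E\Lambda,\qquad \Sigma=\Lambda'\Lambda. \tag{1}$$

Here $\Theta$ and the nonsingular $p\times p$ matrix $\Lambda$ are unknown. The rows $\varepsilon_1',\dots,\varepsilon_n'$ of $\mathcal E$ are independent copies of a vector $\varepsilon'$ with mean zero and covariance matrix $I_p$. A subset $j$ of $\omega=\{1,\dots,k\}$ with $k_j$ elements defines a candidate model. Its fitted value is $P_jY$, where $P_j$ projects onto the span of the columns of $X$ indexed by $j$. All limits are taken as

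$$n\to\infty,\qquad p\to\infty,\qquad p/n\to c_0\in[0,\infty). \tag{2}$$

The generalized $C_p$ criterion is

$$GC_p(j|\alpha)=\mathrm{tr}\{Y'(I_n-P_j)YS_\omega^{-1}\}+\alpha pk_j,\qquad S_\omega=\frac{Y'(I_n-P_\omega)Y}{n-k}.$$

A criterion is called efficient if the model it selects predicts asymptotically as well as the best candidate (Shibata, 1981; Shao, 1997). For normal errors, fixed $k$ and $c_0<1$, Yanagihara (2020) found penalties that make $GC_p$ loss and mean efficient, and proposed the $HEGC_p$ criterion. Imori (2023) derived efficiency conditions for $GC_p$ in another high-dimensional setting and proved that one of them is necessary. Both papers work within the $GC_p$ family. For nonnormal errors, Yanagihara (2015) and Bai *et al.* (2022) studied consistency, which is a different property.

Efficiency requires the Mahalanobis length of an omitted signal to be estimated with vanishing relative error. Under normality, $S_\omega^{-1}$ inflates every such length by the known factor $(1-c_0)^{-1}$, and the penalty compensates for this. The factor is different for elliptical distributions (El Karoui, 2010). In general it depends on the unknown distribution and also on the direction of the signal. Kong and Valiant (2018) and Hong *et al.* (2026) estimate quadratic forms of $\Sigma^{-1}$ by other means, even for $p>n$. However, they restrict the spectrum of $\Sigma$, and for general $\Sigma$ they require independent components or log-concavity.

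The aim of this paper is to find how far efficient selection extends when no such structure is available. We obtain three answers.

1. The criterion that is efficient under normality stays efficient exactly when $\|\varepsilon\|^2/p\to1$ in probability (Theorem 1). Otherwise even a penalty chosen by an oracle can fail (Theorem 2).
2. A new criterion is efficient whenever $c_0$ is below a critical ratio $c_*$ of the error distribution (Theorem 3). Fourth moments are not needed. If the standardized linear combinations have uniformly bounded densities, then $c_*=1$, so the whole range of the normal theory is recovered.
3. The ratio $c_*$ cannot be improved (Theorem 4). Over a moment class, the minimax risk ratio jumps from $1$ to $k$ at an explicit point (Corollary 1).

Several tools come from earlier work. Estimating an inverse through unbiased estimates of matrix polynomials is the approach of Kong and Valiant (2018). Our recursion is a preconditioned and truncated form of the stochastic Neumann series of Agarwal *et al.* (2017), averaged as in Polyak and Juditsky (1992). We use the leave-one-out resolvent method, but without the concentration of quadratic forms on which Bai and Zhou (2008) and Yaskov (2015) rely. Our eigenvalue bound ends with the small-ball method of Koltchinskii and Mendelson (2015). Conditions on projections were used for least eigenvalues by Yaskov (2016), and the definition of $c_*$ resembles the subspace conditions of Kent and Tyler (1991).

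Section 2 gives the assumptions and defines $c_*$. Section 3 states the results, and Section 4 applies them to specific distributions. All proofs are in the Appendix.

## 2. Formulation of Efficiency and of the Critical Ratio

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Projections are orthogonal. The design, the parameters and the distribution of $\varepsilon$ may all vary with $n$. The following assumptions are in force throughout.

**A1.** The number $k\ge2$ is fixed, $\mathrm{rank}(X)=k$, and the family $\mathcal J$ of candidate models consists of the nonempty subsets of $\omega$.

**A2.** The largest diagonal element of $P_\omega$ tends to $0$.

**A3.** $\psi(t)=\sup_n\sup_{\|u\|=1}E[(u'\varepsilon)^2I(|u'\varepsilon|>t)]\to0$ as $t\to\infty$.

Assumption A2 holds if the rows of $X$ come from one infinite sequence and $X'X/n$ has a positive definite limit. Assumption A3 holds if $E|u'\varepsilon|^q$ is uniformly bounded for some $q>2$.

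The loss of model $j$ and its mean are

$$\mathcal L(j)=\|(X\Theta-P_jY)\Lambda^{-1}\|_F^2=n\delta_j+\|P_j\mathcal E\|_F^2,\qquad \mathcal R(j)=n\delta_j+k_jp,$$

where $n\delta_j=\|(I_n-P_j)X\Theta\Lambda^{-1}\|_F^2$. Put $\mathcal R_{\min}=\min_{j\in\mathcal J}\mathcal R(j)$, so that $p\le\mathcal R_{\min}\le kp$. A selection rule is a measurable function $\hat j$ of the data with values in $\mathcal J$.

**Definition 1** *A rule $\hat j$ is uniformly loss efficient if $\mathcal L(\hat j)/\min_j\mathcal L(j)\to1$ in probability for every sequence $(\Theta,\Lambda)$. It is uniformly mean efficient if $E[\mathcal L(\hat j)]/\mathcal R_{\min}\to1$ for every such sequence.*

Unlike in Yanagihara (2020), the parameters need not be nested as $p$ grows, and the size of $\delta_j$ is unrestricted. The first lemma reduces both properties to statements about $\mathcal R$ (proved in Appendix A.1).

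**Lemma 1** *We have $E[\max_j|\mathcal L(j)-\mathcal R(j)|]=o(p)$. Hence loss efficiency is equivalent to $\{\mathcal R(\hat j)-\mathcal R_{\min}\}/p\to0$ in probability, and mean efficiency is equivalent to the same convergence in $L^1$.*

Next, we define the quantity that governs the problem.

**Definition 2** *The critical ratio of the sequence of error distributions is*

$$c_*=\inf_{0<\eta<1}\ \sup_{b>0}\ \liminf_{n\to\infty}\ \inf_{Q}\ \frac{p}{\mathrm{rank}(Q)}\,P(\|Q\varepsilon\|^2>bp), \tag{3}$$

*where $Q$ ranges over the $p\times p$ projections of rank at least $\eta p$.*

The inequality $c_0<c_*$ says that, for every large subspace, the expected number of errors with a non-negligible component in it exceeds its dimension. The ratio is often easy to evaluate (proved in Appendix A.2). Let $m_q$ be the $q$th absolute moment of $N(0,1)$.

**Lemma 2** *We always have $0<c_*\le1$. Moreover:*

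1. *If $\|\varepsilon\|^2/p\to1$ in probability, then $c_*=1$.*
2. *If $\sup_n\sup_{\|u\|=1}P(|u'\varepsilon|\le t)\to0$ as $t\downarrow0$, then $c_*=1$.*
3. *If $\varepsilon=R\zeta$, where $\zeta\sim N_p(0,I_p)$ and $R\ge0$ is an independent variable with a fixed law, then $c_*=P(R>0)$.*
4. *If $q>2$ and $E|u'\varepsilon|^q\le\kappa$ for all unit vectors $u$, then $c_*\ge(m_q/\kappa)^{2/(q-2)}$.*

## 3. Main Results

The criteria in Sections 3.1 and 3.2 are unchanged when $Y$ is multiplied on the right by a nonsingular matrix. We therefore state Lemmas 3–5 for $\Lambda=I_p$.

### 3.1. Efficiency of the $GC_p$ Criterion without Normality

Let $H=(h_1,\dots,h_n)'$ be an $n\times k$ matrix with $H'H=I_k$ and $HH'=P_\omega$. For $\lambda>0$, define

$$t_i=\begin{pmatrix}\varepsilon_i/\sqrt n\\ h_i\end{pmatrix},\qquad G=\Big(\lambda I+\sum_{i=1}^nt_it_i'\Big)^{-1},\qquad \bar G=E[G],$$

$$q_i=t_i'\bar Gt_i,\qquad K=\sum_{i=1}^nE\Big[\frac{t_it_i'}{1+q_i}\Big].$$

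First, we describe $G$ without assuming that $q_i$ concentrates (proved in Appendix A.3).

**Lemma 3** *For each fixed $\lambda>0$,*

$$\sup_{\|w\|=1}E|w'(G-\bar G)w|\to0,\qquad \|(\lambda I+K)\bar G-I\|\to0. \tag{4}$$

*The same holds if the components $h_i$ are deleted from the $t_i$.*

From this we obtain a bound on the smallest eigenvalue that is valid all the way up to the critical ratio (proved in Appendix A.4).

**Lemma 4** *Suppose that $c_0<c_*$. Let $W$ be the matrix of residual sums of squares and products when the full model is fitted to a deterministic set of $n-o(n)$ rows. Then there is $a>0$ such that $P(\lambda_{\min}(W)<an)\le e^{-an}$ for all large $n$.*

Let $\hat j_\alpha$ minimize $GC_p(j|\alpha)$, with $\hat j_\alpha=\omega$ if $S_\omega$ is singular. For $0<c_0<1$, the penalties of $HEGC_p$ and of the modified $C_p$ criterion satisfy the following condition, which is then equivalent to Condition C3 of Yanagihara (2020).

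**C1.** $\alpha\to2/(1-c_0)$.

The next theorem identifies the distributions for which these criteria work (proved in Appendix A.5).

**Theorem 1** *Suppose that $0<c_0<1$ and that Condition C1 holds. The following are equivalent:*

1. *$\hat j_\alpha$ is uniformly mean efficient;*
2. *$\hat j_\alpha$ is uniformly loss efficient;*
3. *$\|\varepsilon\|^2/p\to1$ in probability.*

One might hope to handle other distributions by estimating a suitable penalty. This can fail even when the kurtosis is arbitrarily close to its normal value (proved in Appendix A.6).

**Theorem 2** *Let $0<c_0<1$, $\kappa>3$, $k=2$ and $X'X=nI_2$. There are errors with $\sup_{\|u\|=1}E[(u'\varepsilon)^4]\le\kappa$ and $c_*>c_0$, parameters $(\Theta,\Lambda)$, and a constant $\tau>0$ such that*

$$P\Big(\inf_{\alpha>0}\mathcal L(\hat j_\alpha)\ge(1+\tau)\min_j\mathcal L(j)\Big)\to1.$$

### 3.2. A Distribution-free Efficient $C_p$ Criterion

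By Theorem 2, it is the weight matrix $S_\omega^{-1}$ that has to be corrected. Take $T=T_n>1$ satisfying the following condition.

**C2.** $T\to\infty$ and $T^4=o\big(-\log\{n^{-1}+\psi(n^{1/5})\}\big)$.

Such a sequence always exists under A3. The single choice $T=(\log n)^{1/6}$ works whenever the variables $u'\varepsilon$ have a uniformly bounded moment of some order above two.

Put $N=\lfloor n/\{k(k+1)T\}\rfloor$. Set aside the $(k+1)N$ rows with the smallest leverages $\|h_i\|^2$, and divide them into $N$ groups of $k+1$ rows. Let $X_{(l)}$ and $Y_{(l)}$ be the data in the $l$th group. Choose a unit vector $a_l$ with $X_{(l)}'a_l=0$, and form the contrast $\xi_l=Y_{(l)}'a_l$.

The leverages of the rows set aside sum to at most $1/T$, so the remaining design has rank $k$. Fit the full model to the remaining rows. Let $\hat\Theta_0$ be the least squares estimator, and let $nS_0$ be the matrix of residual sums of squares and products.

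With $\gamma=T/N$ and $\hat V_l=\xi_l\xi_l'\,I(\xi_l'S_0^{-1}\xi_l\le Tp)$, define

$$\Omega_0=O,\qquad \Omega_l=\Omega_{l-1}+\gamma S_0^{-1}(I_p-\hat V_l\Omega_{l-1}),\qquad \hat\Omega=\frac1N\sum_{l=0}^{N-1}\Omega_l. \tag{5}$$

Writing $Z_j=(I_n-P_j)X\hat\Theta_0$, we propose the distribution-free $C_p$ criterion

$$DFC_p(j)=\max\big\{\mathrm{tr}(Z_j\hat\Omega Z_j'),\ T^{-1}\mathrm{tr}(Z_jS_0^{-1}Z_j')\big\}+2pk_j. \tag{6}$$

Let $\hat j_{\rm D}$ be its minimizer, with $\hat j_{\rm D}=\omega$ if $S_0$ is singular. The second entry of the maximum prevents a very strong variable from being dropped on a rare sample.

The step $\gamma$ is too large for the usual stability theory of stochastic approximation, and we do not claim that $\hat\Omega$ is close to $\Sigma^{-1}$ in norm. Its individual quadratic forms are nevertheless accurate, as the next lemma shows (proved in Appendix A.7). Let $E^0$ denote expectation conditional on the rows used for $S_0$, and put $B=E^0[\hat\Omega]$.

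**Lemma 5** *Suppose that Condition C2 holds, and fix $a>0$. There is a deterministic sequence $\eta_n\to0$ such that, for large $n$, on the event $\lambda_{\min}(S_0)\ge a$ and for all $y,z\in\mathbb R^p$,*

$$\|Bz-z\|^2\le2T^{-1}y'S_0y+22\|z-y\|^2+20\eta_n^2\|y\|^2, \tag{7}$$

$$E^0|z'(\hat\Omega-B)z|\le\eta_nT^{-2}\|z\|^2. \tag{8}$$

No bound on the largest eigenvalue of $S_0$ is required. This matters because that eigenvalue may diverge under A3. Lemmas 4 and 5 lead to the main theorem (proved in Appendix A.8).

**Theorem 3** *Suppose that $c_0<c_*$ and that Condition C2 holds. Then*

$$\sup_{\Theta,\Lambda}E\Big[\mathcal L(\hat j_{\rm D})-\min_{j\in\mathcal J}\mathcal L(j)\Big]=o(p).$$

*In particular, the $DFC_p$ criterion is uniformly loss and mean efficient.*

### 3.3. Impossibility above the Critical Ratio

For a given error distribution, define the minimax risk ratio

$$\mathcal M_n(\varepsilon)=\inf_{\hat j}\sup_{\Theta,\Lambda}\frac{E[\mathcal L(\hat j)]}{\mathcal R_{\min}}.$$

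The infimum includes rules that know the distribution of $\varepsilon$. The rule $\hat j=\omega$ shows that $\mathcal M_n(\varepsilon)\le k$. The next lemma gives a condition under which this trivial bound is attained (proved in Appendix A.9).

**Lemma 6** *If $P(\mathrm{rank}(\mathcal E)=p)\to0$ along a subsequence, then $\mathcal M_n(\varepsilon)\to k$ along that subsequence, and no rule is uniformly loss efficient.*

Call two sequences of standardized errors $\varepsilon$ and $\varepsilon^\circ$ *asymptotically equivalent* if they can be coupled so that

$$\sup_{\|u\|=1}E[\{u'(\varepsilon^\circ-\varepsilon)\}^2]\to0.$$

Up to this equivalence, $c_*$ is the exact boundary (proved in Appendix A.10).

**Theorem 4** *Asymptotic equivalence preserves Assumption A3 and the value of $c_*$. Moreover:*

1. *If $c_0<c_*$, then $\mathcal M_n(\varepsilon^\circ)\to1$ for every $\varepsilon^\circ$ asymptotically equivalent to $\varepsilon$.*
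2. *If $c_0>c_*$, there is an asymptotically equivalent $\varepsilon^\circ$ for which $\limsup_n\mathcal M_n(\varepsilon^\circ)=k$ and no rule is uniformly loss efficient.*

For moment classes, neither a perturbation nor a subsequence is needed (proved in Appendix A.11).

**Corollary 1** *Let $q>2$ and $\kappa\ge m_q$. Let $\mathcal P$ be the class of standardized error distributions with $\sup_{\|u\|=1}E|u'\varepsilon|^q\le\kappa$. Then*

$$\lim_{n\to\infty}\ \inf_{\hat j}\ \sup_{\mathcal P}\ \sup_{\Theta,\Lambda}\frac{E[\mathcal L(\hat j)]}{\mathcal R_{\min}}=\begin{cases}1&\big(c_0<(m_q/\kappa)^{2/(q-2)}\big),\\ k&\big(c_0>(m_q/\kappa)^{2/(q-2)}\big).\end{cases}$$

*In the first case the limit is attained by $DFC_p$ with $T=(\log n)^{1/6}$, which uses neither $q$ nor $\kappa$.*

## 4. Examples

Table 1 lists consequences of Lemma 2 and Theorems 1 and 3 for $0<c_0<1$. Concentration of $\|\varepsilon\|^2/p$ follows from the law of large numbers for i.i.d. components with a fixed law, and from Klartag (2007) for log-concave distributions.

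**Table 1. Uniform loss and mean efficiency**

| Error distribution | $c_*$ | $HEGC_p$ | $DFC_p$ |
|---|---|---|---|
| Normal, i.i.d. components, or log-concave | $1$ | ○ | ○ |
| Multivariate $t$ with fixed degrees of freedom above 2 | $1$ | × | ○ |
| Scale-contaminated normal | $1$ | × | ○ |
| Any law satisfying A3 with uniformly bounded densities of $u'\varepsilon$ | $1$ | △ | ○ |
| Normal with probability $\pi<1$, zero otherwise | $\pi$ | × | ○ for $c_0<\pi$ |

Note) ○: efficient; ×: not efficient; △: efficient exactly when statement 3 of Theorem 1 holds. In the last row, Lemma 6 rules out every criterion when $c_0>\pi$.

These results are asymptotic, and we make no claim about the performance of (6) at moderate sample sizes. They do not cover the boundary $c_0=c_*$ or growing $k$. The impossibility statements concern uniform efficiency, not efficiency along one nested sequence of parameters.

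## Appendix

## A. Proofs of Lemmas and Theorems

We take $\Lambda=I_p$ in A.1–A.8. The symmetrization, contraction, Hoeffding and bounded differences inequalities are used in their standard forms (Boucheron *et al.*, 2013). We begin with four facts that are needed repeatedly.

*Uniform integrability.* For a projection $Q$, the variable $\rho_Q=\|Q\varepsilon\|^2/\mathrm{rank}(Q)$ is an average of variables $(u'\varepsilon)^2$. So the $\rho_Q$ have mean one and are uniformly integrable. We write $\rho=\|\varepsilon\|^2/p$.

*Empirical variances.* For a unit vector $u$, let $s(u)=n^{-1}\sum_{i=1}^n(u'\varepsilon_i)^2$. Truncation at $|u'\varepsilon_i|=n^{1/4}$ gives

$$E|s(u)-1|\le n^{-1/4}+2\psi(n^{1/4}). \tag{A.1}$$

*Contrasts.* Contrasts $\xi$ formed from disjoint groups of $k+1$ rows are independent, with mean zero and covariance matrix $I_p$. Within a group, $(u'\xi)^2\le(k+1)\max_i(u'\varepsilon_i)^2$. Hence

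$$E[(u'\xi)^2I(|u'\xi|>t)]\le\psi_1(t):=(k+1)^2\psi(t/\sqrt{k+1}). \tag{A.2}$$

*Omitted directions.* For each $j$, fix a set $\mathcal B_j$ of $k-k_j$ vectors $g\in\mathbb R^k$ such that the $Hg$ form an orthonormal basis of the range of $P_\omega-P_j$. To each $g$ attach $\mu=(X\Theta)'Hg$ and a unit vector $u$ with $\mu=\|\mu\|u$. Then $\sum_{g\in\mathcal B_j}\|\mu\|^2=n\delta_j$. If $z=\mu+\nu$ and $S$ is positive definite, then $\|\mu\|=u'z-u'\nu$, and the Cauchy–Schwarz inequality gives

$$\|\mu\|^2\le2(z'S^{-1}z)(u'Su)+2(u'\nu)^2. \tag{A.3}$$

### A.1. Proof of Lemma 1

Let $f\in\mathbb R^n$ be deterministic, with $\|f\|\to1$ and $\max_i|f_i|\to0$. We claim that

$$E\big|\,\|\mathcal E'f\|^2-p\,\big|=o(p). \tag{A.4}$$

The off-diagonal part $\sum_{i\ne l}f_if_l\varepsilon_i'\varepsilon_l$ has second moment at most $2p\|f\|^4$. For the diagonal part, truncation at $\rho=M$ gives

$$E\Big|\sum_if_i^2\big(\|\varepsilon_i\|^2/p-1\big)\Big|\le\sqrt M\,\|f\|\max_i|f_i|+2\|f\|^2E[\rho I(\rho>M)].$$

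Letting $n\to\infty$ and then $M\to\infty$ proves (A.4).

By A2, (A.4) applies to each vector of an orthonormal basis of the range of $P_j$. This gives the first assertion. The two equivalences follow because $p\le\mathcal R_{\min}\le kp$. ∎

### A.2. Proof of Lemma 2

Taking $Q=I_p$ gives $c_*\le1$. Since $E[\rho_QI(\rho_Q>1/2)]\ge1/2$, uniform integrability bounds $P(\rho_Q>1/2)$ below by a positive constant that does not depend on $Q$. Taking $b=\eta/2$ gives $c_*>0$.

Now let $r=\mathrm{rank}(Q)\ge\eta p$ and $F=\{\|Q\varepsilon\|^2>bp\}$. Note that $\rho_Q\le b/\eta$ on $F^c$.

(1) We have $r=E\|Q\varepsilon\|^2\le bp+pP(F)+pE|\rho-1|$. Thus $(p/r)P(F)\ge1-b/\eta-o(1)$.

(2) Let $u$ be uniform on the unit sphere of the range of $Q$, independently of $\varepsilon$. The conditional mean of $(u'\varepsilon)^2$ given $\varepsilon$ is $\rho_Q$. By Markov's inequality, $P(F^c)\le2P\{(u'\varepsilon)^2\le2b/\eta\}$. This tends to zero uniformly as $b\downarrow0$.

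(3) We have $P(F)\ge P(R^2>2b/\eta)-o(1)$, so $c_*\ge P(R>0)$. Taking $Q=I_p$ gives the reverse inequality.

(4) For an independent $\zeta\sim N_p(0,I_p)$,

$$m_qE\|Q\varepsilon\|^q=E|\zeta'Q\varepsilon|^q\le\kappa E\|Q\zeta\|^q=\kappa r^{q/2}\{1+o(1)\}.$$

Hölder's inequality then gives

$$1-b/\eta\le E[\rho_QI(F)]\le\{\kappa/m_q+o(1)\}^{2/q}P(F)^{1-2/q}.$$

Let $b\downarrow0$. ∎

### A.3. Proof of Lemma 3

Put $\sigma_i^2=n^{-1}+\|h_i\|^2$. Then $\sum_i\sigma_i^2=k+1$, $\max_i\sigma_i\to0$ and $\|E[t_it_i']\|\le\sigma_i^2$. For every vector $v$,

$$|v't_i|\le\|v\|\sigma_iU_i,\qquad U_i^2=1+(u'\varepsilon_i)^2, \tag{A.5}$$

where the unit vector $u$ depends only on $v$. When $v$ is independent of $\varepsilon_i$, the variables $U_i^2$ are uniformly integrable by A3.

Let $G_{(i)}$ be $G$ with $t_i$ omitted, and put $\hat q_i=t_i'G_{(i)}t_i$. For a unit vector $w$,

$$0\le D_i:=w'(G_{(i)}-G)w=\frac{(w'G_{(i)}t_i)^2}{1+\hat q_i}\le\lambda^{-2}\sigma_i^2U_i^2.$$

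If $E_i$ denotes expectation given the first $i$ rows, then $w'(G-\bar G)w=-\sum_i(E_i-E_{i-1})D_i$. Split $D_i$ according to whether $U_i\le M$, and use the orthogonality of martingale differences for the bounded part. This gives

$$E|w'(G-\bar G)w|\le\lambda^{-2}\Big\{M^2\Big(\sum_i\sigma_i^4\Big)^{1/2}+2(k+1)\sup E[U_i^2I(U_i>M)]\Big\}.$$

Letting $n\to\infty$ and then $M\to\infty$ proves the first part of (4).

Since $\max_iE[D_i]\to0$ uniformly in $w$, we also have

$$\vartheta:=\max_i\sup_{\|w\|=1}E|w'(G_{(i)}-\bar G)w|\to0.$$

Hence $\|E[G_{(i)}]-\bar G\|\le\vartheta$. By independence, $E|\hat q_i-q_i|\le\vartheta E\|t_i\|^2=o(1)$ uniformly in $i$.

The Sherman–Morrison formula gives

$$I=\lambda\bar G+\sum_iE\Big[\frac{t_it_i'G_{(i)}}{1+\hat q_i}\Big].$$

Replace $\hat q_i$ by $q_i$. By (A.5) and the Cauchy–Schwarz inequality, the $i$th term changes in norm by at most

$$\lambda^{-1}\sigma_i^2\sup\big\{E[U_i^2\min(1,|\hat q_i-q_i|)]\big\}^{1/2}=o(1)\sigma_i^2.$$

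The new term equals $E[t_it_i'/(1+q_i)]\,E[G_{(i)}]$. Replacing $E[G_{(i)}]$ by $\bar G$ changes it by at most $\vartheta\sigma_i^2$. Summing over $i$ proves the second part of (4). The proof is the same without the $h_i$. ∎

### A.4. Proof of Lemma 4

We first show that most of the rows leave only a few small eigenvalues. We then show that the remaining rows remove them.

Suppose that $c_0>0$. Fix $\tau\in(0,1)$ with $(1-\tau)c_*>(1+3\tau)c_0$, and put $m=\lfloor(1-\tau)n\rfloor$. Let $W_1$ be the residual matrix from the first $m$ of the given rows. From the other rows, form $n_2=\lfloor\tau n/(2k+2)\rfloor$ contrasts. The corresponding residual spaces are mutually orthogonal, so

$$W\succeq W_1+\sum_{l=1}^{n_2}\xi_l\xi_l'. \tag{A.6}$$

Let $\phi(t)=\min(|t|,1)$. Choose $t_0\ge1$ with $\psi_1(t_0)\le1/2$. Then $E[\phi(u'\xi_l)]\ge\beta:=1/(2t_0^2)$ for all unit vectors $u$. Fix $\eta\in(0,1)$ so small that $8\sqrt{\eta n/n_2}\le\beta/4$ for large $n$.

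*Step 1.* By (3), there is $b>0$ such that, for large $n$, $mP(\|Q\varepsilon\|^2>bp)\ge(1+3\tau)\mathrm{rank}(Q)$ whenever $\mathrm{rank}(Q)\ge\eta p$. Choose a constant $D$ with $m/D\le\tau\eta p$. For such $Q$, Markov's inequality gives

$$mP(\|Q\varepsilon\|^2>bp,\ \|\varepsilon\|^2\le Dp)\ge(1+2\tau)\mathrm{rank}(Q). \tag{A.7}$$

Choose a constant $M>1$ and an integer $J$ such that, for large $n$,

$$\frac{Mb}{m/p+D+Mb}\ge\frac{1+\tau}{1+2\tau},\qquad (1+\tau/2)^J\eta>1.$$

Put $\lambda=\eta/M^J$, and apply Lemma 3 to the $m$ vectors $t_i=\varepsilon_i/\sqrt m$.

Let $Q_x$ be the spectral projection of $\bar G$ for $(x,\infty)$, and let $r(x)$ be its rank. Multiplying the second part of (4) by $Q_x$ and taking the trace gives

$$r(x)+o(p)\ge mE\Big[\frac{t_1'\bar GQ_xt_1}{1+q_1}\Big].$$

We have $q_1\le t_1'\bar GQ_xt_1+x\|t_1\|^2$ and $t_1'\bar GQ_xt_1\ge Mx\|Q_{Mx}t_1\|^2$. Suppose that $x\ge1$ and $r(Mx)\ge\eta p$. On the event in (A.7) with $Q=Q_{Mx}$, the ratio inside the expectation is at least $Mb/(m/p+D+Mb)$. Hence $r(x)+o(p)\ge(1+\tau)r(Mx)$, and for large $n$

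$$r(x)\ge(1+\tau/2)\,r(Mx).$$

If $r(M^J)\ge\eta p$, then $J$ applications of this inequality give $r(1)>p$, which is impossible. So $r(M^J)<\eta p$. As $\|\lambda\bar G\|\le1$, it follows that

$$E[\mathrm{tr}(\lambda G)]\le\eta p+\lambda M^Jp=2\eta p.$$

Replacing one row changes $\mathrm{tr}(\lambda G)$ by at most one. Therefore $\mathrm{tr}(\lambda G)\le3\eta p$ with probability at least $1-\exp(-2\eta^2p^2/m)$. On this event, at most $6\eta p$ eigenvalues of $\sum_it_it_i'$ lie in $[0,\lambda]$.

The matrix $W_1/m$ differs from $\sum_it_it_i'$ by a matrix of rank at most $k$. Thus the spectral projection $Q$ of $W_1$ for $[0,\lambda m]$ has rank at most $7\eta n$ on the same event.

*Step 2.* Condition on the first $m$ rows and on this event. Let

$$\mathcal U=\{u:\|u\|=1,\ \|(I-Q)u\|^2\le\eta\}.$$

A unit vector outside $\mathcal U$ satisfies $u'W_1u\ge\lambda m\eta$. For every $v$, we have $\sup_{u\in\mathcal U}u'v\le\|Qv\|+\sqrt\eta\|v\|$. Symmetrization and contraction therefore give

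$$E\sup_{u\in\mathcal U}\frac1{n_2}\sum_l\{E[\phi(u'\xi_l)]-\phi(u'\xi_l)\}\le\frac{2(\sqrt{7\eta n}+\sqrt{\eta p})}{\sqrt{n_2}}\le\frac\beta4.$$

By the bounded differences inequality, with probability at least $1-\exp(-n_2\beta^2/8)$, every $u\in\mathcal U$ satisfies $n_2^{-1}\sum_l\phi(u'\xi_l)\ge\beta/2$. Then $\sum_l(u'\xi_l)^2\ge n_2\beta^2/4$. Together with (A.6), this proves the lemma when $c_0>0$.

If $c_0=0$, take $\tau=1/2$, omit Step 1, and apply Step 2 with $Q=I_p$. ∎

### A.5. Proof of Theorem 1

Write $c=c_0$, $W=(n-k)S_\omega$ and $G_0=(\sum_it_it_i')^{-1}$. The last matrix exists exactly when $W$ is nonsingular. For $g\in\mathcal B_j$, put $z=Y'Hg=\mu+\nu$, where $\nu=\mathcal E'Hg$. Then

$$GC_p(j|\alpha)-GC_p(\omega|\alpha)=\sum_{g\in\mathcal B_j}(z'S_\omega^{-1}z-\alpha p). \tag{A.8}$$

For $w=(w_1',w_2')'$ and $v=\sqrt n\,w_1-\mathcal E'Hw_2$, block inversion gives

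$$w'G_0w=\|w_2\|^2+v'W^{-1}v. \tag{A.9}$$

In particular, $w=(\mu'/\sqrt n,-g')'$ gives $w'G_0w=1+z'W^{-1}z$.

**3 implies 1.** By Lemmas 2 and 4 and (A.9), $\|G_0\|=O_p(1)$. Let $\lambda=\lambda_n\to0$ so slowly that (4) still holds. Then $\|G-G_0\|\le\lambda\|G_0\|^2=o_p(1)$. The first part of (4), applied to a top eigenvector of $\bar G$, shows that $\|\bar G\|$ is bounded.

Let $d_-$ and $d_+$ be the extreme eigenvalues of $\bar G$. We have $d_-\|t_i\|^2\le q_i\le d_+\|t_i\|^2$, and $\|t_i\|^2\to c$ in probability uniformly in $i$. Since $\sum_iE[t_it_i']=I$, (A.5) yields

$$\frac1{1+cd_+}-o(1)\le w'Kw\le\frac1{1+cd_-}+o(1)$$

uniformly over unit vectors $w$. Evaluating the second part of (4) at the extreme eigenvectors gives

$$\frac{d_+}{1+cd_+}\le1+o(1),\qquad \frac{d_-}{1+cd_-}\ge1-o(1).$$

So $d_\pm\to(1-c)^{-1}$. By (4) and (A.9),

$$(1-c)\,z'S_\omega^{-1}z=(\|\mu\|^2+p)\{1+o_p(1)\}.$$

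Under C1, $(1-c)$ times (A.8) therefore equals $\mathcal R(j)\{1+o_p(1)\}-kp$. Hence $\{\mathcal R(\hat j_\alpha)-\mathcal R_{\min}\}/p\to0$ in probability.

By (A.8), every $g\in\mathcal B_{\hat j_\alpha}$ has $z'S_\omega^{-1}z\le\alpha kp$. So (A.3) bounds $n\delta_{\hat j_\alpha}/p$ by a constant times

$$\sum_j\sum_{g\in\mathcal B_j}\{s(u)+(u'\nu)^2/p\}.$$

This is uniformly integrable, by (A.1) and $E[(u'\nu)^2]=1$. The convergence thus holds in $L^1$, and Lemma 1 gives statement 1.

**1 implies 2.** This follows from Lemma 1.

**2 implies 3.** Fix $\lambda>0$ and $r\in(0,1)$. Let $j_1=\omega\setminus\{k\}$, $\mathcal B_{j_1}=\{g\}$ and $e=(0',g')'$. Let $\bar G_{11}$ be the upper left $p\times p$ block of $\bar G$, with largest eigenvalue $d$ and a corresponding unit eigenvector $u$. None of these depends on $\Theta$.

Choose the last row of $\Theta$ so that $\mu=\pm\sqrt{rp}\,u$. Take the sign that makes the cross term in $w'\bar Gw$ nonnegative, where $w=(\mu'/\sqrt n,-g')'$. Choose the other rows so large that $n\delta_j/p\to\infty$ for $j\ne j_1,\omega$.

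Since $\mathcal R(j_1)=\mathcal R(\omega)-(1-r)p$, loss efficiency forces $P(\hat j_\alpha=j_1)\to1$. By (A.8) and (A.9), with probability tending to one,

$$w'Gw\le w'G_0w\le1+\frac{\alpha p}{n-k}\to C_0:=\frac{1+c}{1-c}.$$

Apply (4) and then let $r\uparrow1$, noting that $d\le1/\lambda$. We obtain

$$cd+e'\bar Ge\le C_0+o(1). \tag{A.10}$$

Let $\tilde q_i=\varepsilon_i'\bar G_{11}\varepsilon_i/n$ and $\chi=E[\tilde q_1/(1+\tilde q_1)]$. By A2, $\max_iE|q_i-\tilde q_i|\to0$. Taking the trace in (4), dividing by $n$ and using (A.10) gives

$$\chi=c-\lambda\,\mathrm{tr}(\bar G)/n+o(1)\ge c-\lambda C_0-o(1).$$

Also $e'Ke=1-\chi+o(1)$. By (4), $\|\bar G-(\lambda I+K)^{-1}\|\to0$. The Cauchy–Schwarz inequality then gives $e'\bar Ge\ge(\lambda+1-\chi)^{-1}-o(1)$. Substituting into (A.10),

$$cd\le x_\lambda+o(1),\qquad x_\lambda=C_0-\frac1{1-c+\lambda(1+C_0)}.$$

Since $\tilde q_1\le d\|\varepsilon_1\|^2/n$, it follows that

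$$E\Big[\frac{x_\lambda\rho}{1+x_\lambda\rho}\Big]\ge c-\lambda C_0-o(1).$$

As $\lambda\downarrow0$, $x_\lambda\to x=c/(1-c)$. The left side is 1-Lipschitz in $x_\lambda$, so

$$\liminf_nE\Big[\frac{x\rho}{1+x\rho}\Big]\ge c=\frac x{1+x}.$$

On the other hand, $E[\rho]=1$ gives the identity

$$\frac x{1+x}-E\Big[\frac{x\rho}{1+x\rho}\Big]=\frac{x^2}{(1+x)^2}E\Big[\frac{(\rho-1)^2}{1+x\rho}\Big].$$

The right side must tend to zero, so $\rho\to1$ in probability. ∎

### A.6. Proof of Theorem 2

Choose $\pi$ with $\max(c_0,3/\kappa)<\pi<1$. Let $\varepsilon=(\zeta_1,R\zeta_2,\dots,R\zeta_p)'$, where the $\zeta_i$ are standard normal, $\sqrt\pi R$ is Bernoulli with mean $\pi$, and all these variables are independent. Then $E[(u'\varepsilon)^4]\le3E[R^4]=3/\pi\le\kappa$. On $\{R>0\}$ the error is normal with covariance matrix at least $I_p$, so $c_*\ge\pi>c_0$.

Take $H=X/\sqrt n$. Consider the first two columns of $\mathcal E/\sqrt n$ and the two columns of $H$. The corresponding $4\times4$ block of $G_0$ is the inverse of the Gram matrix of these four vectors after the other $p-2$ columns of $\mathcal E$ have been projected out.

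Condition on $R_1,\dots,R_n$. The span of those $p-2$ columns is uniformly distributed in the coordinate subspace $\{i:R_i>0\}$, whose dimension is $\pi n+o_p(n)$. It is independent of the first two columns. The entries of the projected Gram matrix behave as follows.

- The first two diagonal entries are scaled chi-square variables, and converge in probability to $1-c_0$ and $1-c_0/\pi$.
- By A2, $\sum_ih_ih_i'I(R_i>0)\to\pi I_2$ in probability. So the block for $H$ converges in probability to $I_2-(c_0/\pi)\pi I_2=(1-c_0)I_2$.
- Each remaining entry is conditionally centered normal with variance $O_p(1/n)$.

The block of $G_0$ thus converges in probability to the inverse of $\mathrm{diag}(1-c_0,\,1-c_0/\pi,\,1-c_0,\,1-c_0)$.

Put $r_1=1/2$, and choose $r_2$ with $r_1(1-c_0/\pi)/(1-c_0)<r_2<r_1$. Let $\Theta_{11}=\sqrt{c_0r_1}$ and $\Theta_{22}=\sqrt{c_0r_2}$, with all other entries zero. By (A.8) and (A.9),

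$$\frac{GC_p(\{1\}|\alpha)-GC_p(\{2\}|\alpha)}p\to\frac{r_2}{1-c_0/\pi}-\frac{r_1}{1-c_0}>0$$

in probability. The left side does not involve $\alpha$. So, with probability tending to one, no $\alpha$ selects $\{1\}$.

However, $\mathcal R(j)/p$ tends to $1+r_2$, $3/2$ and $2$ for $j=\{1\}$, $\{2\}$ and $\omega$, respectively. Since $1+r_2<3/2$, Lemma 1 completes the proof. ∎

### A.7. Proof of Lemma 5

All expectations in this proof are conditional. Put $A=S_0^{-1}$ and $V_l=E^0[\hat V_l]$. By Markov's inequality, the event $\xi_l'A\xi_l>Tp$ has probability at most $1/(aT)$. Applying (A.2) with $t=T^{1/4}$ gives

$$(1-\eta_n)I_p\preceq V_l\preceq I_p$$

whenever $\eta_n\ge(a\sqrt T)^{-1}+\psi_1(T^{1/4})$. We may assume that $\eta_n\le1/8$ and $\gamma/a\le1/4$. Let $v_l=\Omega_lz$ and $\bar v_l=E^0[v_l]$. By independence,

$$\bar v_l=\bar v_{l-1}+\gamma Ar_l,\qquad r_l=z-V_l\bar v_{l-1}.$$

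*Proof of (7).* Put $e_l=y-\bar v_l$ and $d=\|z-y\|+\eta_n\|y\|$. Then $\|r_l-V_le_{l-1}\|=\|z-V_ly\|\le d$, so

$$e_{l-1}'r_l\ge\tfrac34\|e_{l-1}\|^2-2d^2,\qquad \|r_l\|^2\le2\|e_{l-1}\|^2+2d^2.$$

It follows that

$$e_l'S_0e_l-e_{l-1}'S_0e_{l-1}=-2\gamma e_{l-1}'r_l+\gamma^2r_l'Ar_l\le-\gamma\|e_{l-1}\|^2+5\gamma d^2.$$

Sum over $l=1,\dots,N$, and use $e_0=y$ and $N\gamma=T$. By convexity,

$$\|Bz-y\|^2\le\frac1N\sum_{l=0}^{N-1}\|e_l\|^2\le T^{-1}y'S_0y+5d^2.$$

This implies (7).

*Proof of (8).* Let $\|z\|=1$. We have

$$v_l=(I_p-\gamma AV_l)v_{l-1}+\gamma Az-\gamma A(\hat V_l-V_l)v_{l-1}. \tag{A.11}$$

The last term is a martingale difference. On the event that defines $\hat V_l$, we have $\|A\xi_l\|^2\le Tp/a$. So the second moment of that term is at most $\gamma^2(Tp/a)s_{l-1}^2$, where $s_l^2=E^0\|v_l\|^2$. Therefore

$$1+s_l\le(1+\gamma/a)(1+\gamma^2Tp/a)^{1/2}(1+s_{l-1}).$$

Since $N\gamma^2Tp=O(T^4)$, we get $s_l\le e^{CT^4}$ for all $l\le N$. Here and below $C$ does not depend on $n$, $l$, $z$ or $S_0$.

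Subtracting the recursion for $\bar v_l$ from (A.11) and iterating gives

$$z'(v_l-\bar v_l)=-\gamma\sum_{i\le l}b_i'(\hat V_i-V_i)v_{i-1},$$

where $b_i'=z'(I_p-\gamma AV_l)\cdots(I_p-\gamma AV_{i+1})A$. The $b_i$ are conditionally deterministic, and $\|b_i\|\le e^{T/a}/a$.

Split $b_i'\hat V_iv_{i-1}$ according to whether $|b_i'\xi_i|\le n^{1/4}\|b_i\|$, and center each part given the past. The first parts are martingale differences with variances at most $n^{1/2}\|b_i\|^2s_{i-1}^2$. By the Cauchy–Schwarz inequality, the second parts have absolute means at most $2\|b_i\|\psi_1(n^{1/4})^{1/2}s_{i-1}$. Hence

$$E^0|z'(v_l-\bar v_l)|\le e^{CT^4}\big\{n^{1/4}N^{-1/2}+\psi_1(n^{1/4})^{1/2}\big\}=o(T^{-2})$$

by C2. Averaging over $l$, and enlarging $\eta_n$ if necessary, proves (8). ∎

### A.8. Proof of Theorem 3

By Lemma 1, it suffices to show that $E[\mathcal R(\hat j_{\rm D})-\mathcal R_{\min}]=o(p)$ along an arbitrary sequence $\Theta$.

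Let $H_0$ be $H$ with the rows set aside replaced by zeros. Then $\|I_k-H_0'H_0\|\le1/T$. For $g\in\mathcal B_j$, put

$$z=(X\hat\Theta_0)'Hg=\mu+\nu,\qquad \nu=\mathcal E'f,\qquad f=H_0(H_0'H_0)^{-1}g.$$

We have $\|f\|\to1$ and $\max_i|f_i|\to0$. The vector $z$ depends only on the rows used for $S_0$. Moreover, $\mathrm{tr}(Z_jMZ_j')=\sum_{g\in\mathcal B_j}z'Mz$ for every $p\times p$ matrix $M$.

Take $a$ from Lemma 4. Let $F$ be the event that $\lambda_{\min}(S_0)\ge a$ and that, for each of the finitely many pairs $(j,g)$,

$$s(u)\le2,\qquad |z'(\hat\Omega-B)z|\le\|z\|^2/T.$$

By Lemma 4, (A.1), (8) and C2, $P(F^c)=o(1/T)$.

*Step 1: the event $F$.* Call a random quantity *negligible* if, on $F$, its absolute value is at most $\theta_n\|\mu\|^2+\Xi$, where $\theta_n\to0$ is deterministic, $\Xi\ge0$ and $E[\Xi]=o(p)$.

We have $2|\mu'\nu|\le p^{-1/2}\|\mu\|^2+p^{1/2}(u'\nu)^2$. Together with (A.4), this shows that $\|z\|^2-\|\mu\|^2-p$ is negligible. Consequently $\theta_n\|z\|^2$ is negligible for every $\theta_n\to0$.

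To apply (7), we approximate $z$ by a vector of moderate $S_0$-norm. Let $\tilde\varepsilon_i$ be $\varepsilon_iI(\|\varepsilon_i\|^2\le\sqrt T\,p)$ minus its mean, and let $\tilde\nu=\sum_if_i\tilde\varepsilon_i$. Then $\|\tilde\varepsilon_i\|^2\le4\sqrt T\,p$ and $E\|\tilde\nu\|^2\le\|f\|^2p$. By uniform integrability, $E\|\nu-\tilde\nu\|^2=o(p)$.

In $\varepsilon_i'\tilde\nu$, separate the term $f_i\varepsilon_i'\tilde\varepsilon_i$ from the rest. Since $\tilde\nu-f_i\tilde\varepsilon_i$ is independent of $\varepsilon_i$, we get

$$E[\tilde\nu'S_0\tilde\nu]\le\frac1n\sum_iE[(\varepsilon_i'\tilde\nu)^2]\le\|f\|^2\Big(\frac{8\sqrt T\,p^2}n+2p\Big)=o(Tp).$$

On $F$ we also have $\mu'S_0\mu\le2\|\mu\|^2$. Thus (7) with $y=\mu+\tilde\nu$ shows that $\|Bz-z\|^2$ is negligible. The inequality

$$|z'(B-I_p)z|\le\theta_n\|z\|^2+\theta_n^{-1}\|Bz-z\|^2,$$

with $\theta_n\to0$ slowly enough, shows that $z'(B-I_p)z$ is negligible too.

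It follows that $z'\hat\Omega z-\|\mu\|^2-p$ is negligible. So is $T^{-1}z'S_0^{-1}z$, which is at most $\|z\|^2/(aT)$ on $F$.

Now sum over $\mathcal B_j$, and use $|\max(x,s)-t|\le|x-t|+s$ for $s,t\ge0$. For some $\theta_n\to0$ and some $\Xi\ge0$ with $E[\Xi]=o(p)$, we obtain on $F$

$$|DFC_p(j)-\mathcal R(j)-kp|\le\theta_n\mathcal R(j)+\Xi\qquad(j\in\mathcal J).$$

Hence $(1-\theta_n)\mathcal R(\hat j_{\rm D})\le(1+\theta_n)\mathcal R_{\min}+2\Xi$ on $F$. This gives

$$E[\{\mathcal R(\hat j_{\rm D})-\mathcal R_{\min}\}I(F)]=o(p).$$

*Step 2: the event $F^c$.* If $S_0$ is singular, then $\mathcal R(\hat j_{\rm D})=kp$. Otherwise $DFC_p(\hat j_{\rm D})\le DFC_p(\omega)=2kp$. By the second entry of the maximum in (6), every $g\in\mathcal B_{\hat j_{\rm D}}$ then has $z'S_0^{-1}z\le2kTp$. In both cases, (A.3) yields

$$\mathcal R(\hat j_{\rm D})\le kp+\sum_j\sum_{g\in\mathcal B_j}\{4kTp\,s(u)+2(u'\nu)^2\}.$$

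By (A.1) and C2,

$$T\,E[s(u)I(F^c)]\le T\{E|s(u)-1|+P(F^c)\}\to0.$$

Also $E[(u'\nu)^2]=\|f\|^2=o(p)$. Therefore $E[\mathcal R(\hat j_{\rm D})I(F^c)]=o(p)$. ∎

### A.9. Proof of Lemma 6

Work along the subsequence, and put $\pi_n=P(\mathrm{rank}(\mathcal E)=p)$. By Fubini's theorem, there is a unit vector $e\in\mathbb R^p$ that is almost surely not orthogonal to $\ker\mathcal E$ when this kernel is nontrivial. On that event, rescaling the projection of $e$ onto the kernel gives a vector $v=v(\mathcal E)\perp e$ with $\mathcal E(e+v)=0$.

For $b\perp e$ and $\sigma>0$, take

$$\Theta=\mathbf 1_ke',\qquad \Lambda=I_p-ee'+(b+\sigma e)e',$$

where $\mathbf 1_k$ is the vector of ones. Then $e'\Lambda^{-1}=e'/\sigma$, so

$$n\delta_j=\|(I_n-P_j)X\mathbf 1_k\|^2/\sigma^2.$$

This does not depend on $b$, and it is positive for $j\ne\omega$. Choose $\sigma_0$ so large that $n\delta_j\le1$ for all $j$. Choose $\sigma_1$ so small that $n\delta_j\ge nk^2p$ for all $j\ne\omega$.

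Draw $b\sim N_p(0,s^2(I_p-ee'))$ independently of $\mathcal E$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of $Y$ for $\sigma_0$ and $\sigma_1$. When $\mathrm{rank}(\mathcal E)<p$,

$$Y=X\Theta+\mathcal E(I_p-ee')+\mathcal E(b-\sigma v)e'.$$

Given $\mathcal E$, the total variation distance between the laws of $b-\sigma_0v$ and $b-\sigma_1v$ tends to zero as $s\to\infty$. By dominated convergence, we can fix $s$ so that the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\pi_n+1/n$.

Let $\hat j$ be any rule. If $\mathbb P_1(\hat j\ne\omega)\ge1/n$, then for some $b$ the risk ratio under $\sigma_1$ is at least $k$.

Otherwise, for some $b$, we have $P(\hat j\ne\omega)\le\pi_n+2/n$ under $\sigma_0$. Lemma 1 then gives $E[\mathcal L(\hat j)]\ge kp-o(p)$, whereas $\mathcal R_{\min}\le p+1$. In either case the worst-case ratio is at least $k-o(1)$, uniformly in the rule. Thus $\mathcal M_n(\varepsilon)\to k$.

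Finally, $\mathbb P_1(\hat j\ne\omega)+\mathbb P_0(\hat j=\omega)\ge1-o(1)$. Under the corresponding value of $\sigma$, each of these two events implies $\mathcal R(\hat j)-\mathcal R_{\min}\ge p-1$. For some parameter value this inequality therefore has probability at least $1/2-o(1)$. By Lemma 1, $\hat j$ is not uniformly loss efficient. ∎

### A.10. Proof of Theorem 4

Let $\varepsilon^\circ$ be asymptotically equivalent to $\varepsilon$. Assumption A3 for $\varepsilon^\circ$ follows from the inequality

$$(x+y)^2I(|x+y|>t)\le4x^2I(|x|>t/2)+4y^2,$$

because any finite number of values of $n$ can be handled by dominated convergence. Since $E\|\varepsilon^\circ-\varepsilon\|^2=o(p)$, we have

$$P(\|Q\varepsilon^\circ\|^2>bp/4)\ge P(\|Q\varepsilon\|^2>bp)-o(1)$$

uniformly in $Q$. The same holds with the two errors interchanged, so their critical ratios agree. Statement 1 now follows from Theorem 3 and Lemma 1.

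For statement 2, let $c_0>c_*$. By (3), there are $\eta,\tau\in(0,1)$ and, along a subsequence, numbers $b_n\to0$ and projections $Q$ of rank $r\ge\eta p$ such that

$$nP(F^c)\le(1-\tau)r,\qquad F=\{\|Q\varepsilon\|^2\le b_np\}.$$

The matrix $E[Q\varepsilon\varepsilon'Q\,I(F)]$ has trace at most $b_np$. So at most $\sqrt{b_n}\,p$ of its eigenvalues exceed $\sqrt{b_n}$. Let $Q^\circ$ project onto the part of the range of $Q$ that is orthogonal to the corresponding eigenvectors and to $E[\varepsilon I(F)]$. Its rank is $r-o(p)$.

Put $D=Q^\circ\varepsilon I(F)$. Then $E[D]=0$ and $\|E[DD']\|\le\sqrt{b_n}$. The covariance matrix $V$ of $\varepsilon-D$ therefore satisfies $\|V-I_p\|\to0$. Define

$$\varepsilon^\circ=V^{-1/2}(\varepsilon-D)$$

for large $n$ in the subsequence, and $\varepsilon^\circ=\varepsilon$ otherwise. This sequence is standardized and asymptotically equivalent to $\varepsilon$.

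On $F$ we have $Q^\circ V^{1/2}\varepsilon^\circ=0$. Let $\mathcal E^\circ$ be the corresponding error matrix. By Hoeffding's inequality, with probability tending to one along the subsequence, $\mathcal E^\circ V^{1/2}Q^\circ$ has fewer than $\mathrm{rank}(Q^\circ)$ nonzero rows. In that case $\mathrm{rank}(\mathcal E^\circ)<p$, and Lemma 6 applies. ∎

### A.11. Proof of Corollary 1

Put $\pi=(m_q/\kappa)^{2/(q-2)}$. Every sequence of distributions in $\mathcal P$ has $\psi(t)\le\kappa t^{2-q}$, so $T=(\log n)^{1/6}$ satisfies C2. By Lemma 2, every such sequence has $c_*\ge\pi$.

If $c_0<\pi$, apply Theorem 3 to a sequence of distributions that approaches the supremum. This shows that the upper limit is at most $1$, and Lemma 1 gives the matching lower bound.

If $c_0>\pi$, take $\varepsilon=R\zeta$, where $\zeta\sim N_p(0,I_p)$ and $\sqrt\pi R$ is an independent Bernoulli variable with mean $\pi$. Then $E|u'\varepsilon|^q=\pi^{1-q/2}m_q=\kappa$, so this distribution belongs to $\mathcal P$. With probability tending to one, $\mathcal E$ has fewer than $p$ nonzero rows. Lemma 6 gives the lower bound $k$, and the rule $\hat j=\omega$ attains it. ∎
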